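\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\fm}{f_{\min}}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\rank}{rank}

\title{Exponential Convergence of Driftless State-Dependent Diffusion\\ for Derivative-Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We study optimization by iterations that only add centered Gaussian noise, with an amplitude determined by the time and the current objective value. Such iterations have no drift and never compare two function values. With isotropic noise they converge at best algebraically in dimension $d\ge3$. We prove that noise along random directions, drawn before the run, gives almost sure exponential convergence to the global minimizer of a nonconvex periodic function whose minimum value is known. For well-conditioned strongly convex functions, accuracy $\eps$ costs $d\log(1/\eps)$ steps up to logarithms of this quantity, and this is optimal. If the minimum value is unknown, amplitudes that are monotone in the objective have complexity $\eps^{-1+o(1)}$, while general amplitudes need only $\operatorname{poly}(d,\log(1/\eps))$ steps.
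\end{abstract}

\noindent\textbf{Key words.} derivative-free optimization, global optimization, adaptive diffusion, martingales, complexity

\smallskip
\noindent\textbf{AMS subject classifications.} 90C56, 90C26, 65K05, 60G42

\section{Introduction}

In most stochastic optimization methods the noise only explores. Descent comes from a gradient or from a comparison of function values. Engquist, Ren and Yang~\cite{ERY} showed that noise can also supply the descent. They considered, on a periodic domain, the iteration
\begin{equation}\label{eq:ERY}
X_{n+1}=X_n+\sigma_n\big(f(X_n)\big)\,\zeta_n ,
\end{equation}
where the $\zeta_n$ are independent standard normal vectors in $\R^d$ and $\sigma_n^2$ is a regularized power of $f-\fm$. When the minimum value $\fm$ is known, they proved that the continuous-time limit converges in probability to the global minimizer $x_*$ at an algebraic rate. They also observed that performance deteriorates quickly as $d$ grows, and added an approximate gradient to compensate. Convergence without regularization, on $\R^d$, and with $\fm$ unknown was left open.

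This raises the question whether pure noise can be an \emph{efficient} optimizer, or whether high dimension forces a return to gradients or comparisons. We show that it can be efficient, once the noise is no longer isotropic. We consider
\begin{equation}\label{eq:scheme}
X_{n+1}=X_n+\sigma_n\big(f(X_n)\big)\,P_n\zeta_n ,\qquad n\ge0,
\end{equation}
where $\sigma_n:\R\to[0,\infty)$ and $P_n$ is a nonzero orthogonal projection. We call $(\sigma_n,P_n)_{n\ge0}$ the \emph{schedule}. It may be random, but it is drawn before the run, independently of the noise, and it depends on $f$ only through the constants listed in each theorem. The schedule is \emph{monotone} if every $\sigma_n$ is nondecreasing, as in~\cite{ERY}.

Thus~\eqref{eq:scheme} keeps the restrictions of~\eqref{eq:ERY}. Nothing is stored except $X_n$ and $n$, no value of $f$ is compared with another, and every step is as likely as its opposite. The directions carry no information about $f$.

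To describe our basic schedule, let $L$ be an upper bound on the curvature. A \emph{ladder} is a sequence $\theta_0<\dots<\theta_M$ in which each gap is at least half the preceding one. A \emph{pass} along a unit vector $u$ consists of phases $j=0,\dots,M-1$, each of $T$ steps, with
\begin{equation}\label{eq:pass}
P_n=uu^\top,\qquad \sigma_n(y)=\sqrt{\frac{(y-\theta_j)^+}{4L}}\;\one\{y>\theta_{j+1}\}\quad\text{in phase } j .
\end{equation}
The threshold \emph{rises} during a pass. The particle is shaken until the threshold first exceeds the minimum of $f$ on its line, and it is then quickly trapped near that minimum. A pass therefore performs a line search without remembering any function value.

Our main result, Theorem~\ref{thm:main}, assembles passes into a schedule for which
\[
\limsup_{n\to\infty}\frac1n\log|X_n-x_*|\le-\frac{c}{d\kappa^2\log^2(2d\kappa)}\qquad\text{almost surely}.
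\]
Here $\kappa$ bounds the condition number at $x_*$. This holds for the discrete algorithm, without regularization, for all the nonconvex functions in the main theorem of~\cite{ERY}. For strongly convex functions on $\R^d$ with bounded $\kappa$, we obtain the following numbers of steps to reach $f-\fm\le\eps$ with a fixed high probability.
\begin{center}
\begin{tabular}{llll}
\toprule
$\fm$ & schedule & number of steps & Theorems\\
\midrule
known & monotone or general & $\widetilde\Theta\big(d\log(1/\eps)\big)$ & \ref{thm:complexity}, \ref{thm:lowdim}\\
unknown & monotone & $\widetilde\Theta(1/\eps)$ for each $d$ & \ref{thm:unknown}(i), \ref{thm:lowmono}\\
unknown & general & at most $\operatorname{poly}\big(d,\log(1/\eps)\big)$ & \ref{thm:unknown}(ii)\\
\bottomrule
\end{tabular}
\end{center}
The tilde hides powers of the logarithm of the argument.

Objective-dependent variance has also been used with gradient descent~\cite{ERY22,Woj}, with Newton's method~\cite{HE}, and for sampling~\cite{ERY24}. A variance that switches at a moving cut-off appears in~\cite{ERY22}. Bena\"im and Miclo~\cite{BM} prove almost sure exponential convergence for the generator $(f-\fm)\Delta-\beta\nabla f\cdot\nabla$, provided the gradient drift has strength $\beta>d/2-1$. Lie bracket extremum seeking~\cite{GZE,FBE} also avoids memory and comparisons, but it coordinates the signs of successive perturbations so that together they reproduce a gradient step. This is impossible in~\eqref{eq:scheme}. We borrow two classical tools. One is the fractional-power Lyapunov function from stabilization by noise~\cite{Kh,Mao}, where the noise is designed with knowledge of the target point. The other is the descent estimate for line search in a random direction~\cite{SMG}. We know of no earlier exponential convergence result for~\eqref{eq:scheme} in dimension $d\ge3$.

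Section~\ref{sec:known} treats a known minimum value, and Section~\ref{sec:unknown} an unknown one. Section~\ref{sec:lower} returns to the algorithm of~\cite{ERY} and proves the lower bounds. Section~\ref{sec:concl} concludes.

\section{Asymptotic Behavior via Fractional Moments}\label{sec:known}

Fix $0<\mu\le L$ and let $\kappa=L/\mu$. We work under one of two assumptions.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} $f\in C^2(\R^d)$, and $\mu I\preceq\nabla^2f\preceq LI$ everywhere.
\item\label{A2} $f$ is a $C^2$ function on a $d$-dimensional flat torus, with a unique global minimizer $x_*$, and $\mu I\prec\nabla^2f(x_*)\prec LI$.
\end{enumerate}
The starting point $X_0$ is deterministic. The letters $c,C$ denote positive absolute constants, while $c_f,C_f$ may depend on $f,d,\mu,L$ and $X_0$.

\begin{remark}\label{rem:ext}
The quadratic growth hypotheses of~\cite{ERY} imply~\ref{A2} for suitable $\mu,L$. Under~\ref{A2}, the function $f$ agrees on a ball $B$ around $x_*$ with a function $g$ satisfying~\ref{A1}. To construct $g$, keep the quadratic Taylor polynomial at $x_*$ and multiply the remainder by a smooth cut-off at scale $r$. As $r\to0$, the resulting Hessian converges uniformly to $\nabla^2f(x_*)$.
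\end{remark}

\begin{theorem}\label{thm:main}
There is a schedule, depending only on $d,\mu,L$ and $\fm$, such that under either~\ref{A1} or~\ref{A2}, and for every $X_0$,
\begin{equation}\label{eq:rate}
\limsup_{n\to\infty}\frac1n\log|X_n-x_*|\le-\frac{c}{d\kappa^2\log^2(2d\kappa)}\qquad\text{almost surely}.
\end{equation}
Moreover, $\Prob\big(|X_n-x_*|>e^{-c_fn}\big)\le C_fe^{-c_fn}$ for all $n$.
\end{theorem}

For convex functions we also have a nonasymptotic bound.

\begin{theorem}\label{thm:complexity}
Assume~\ref{A1} and $f(X_0)-\fm\le\Delta$. Let $0<\eps\le\Delta/3$ and $0<\alpha\le1/2$. There is a monotone schedule, depending only on $d,\mu,L,\fm,\Delta,\eps,\alpha$, such that $f(X_N)-\fm\le\eps$ with probability at least $1-\alpha$, where
\[
N\le C\kappa\Big(d\kappa\log\frac\Delta\eps+\log\frac1\alpha\Big)\log^2\Big(\frac{d\kappa}\alpha\log\frac\Delta\eps\Big).
\]
\end{theorem}

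\begin{remark}
Under~\ref{A1} these iterations are martingales. Hence $\E X_n=X_0$, and $\E f(X_n)$ never decreases. Progress is visible only in moments of small order.
\end{remark}

In the remainder of this section we normalize $\fm=0$.

\subsection{Preliminaries in the Case of a Fixed Direction}

\begin{lemma}\label{lem:step}
Let $\zeta$ be a standard normal variable, $t\in\R$ and $\sigma,a\ge0$.
\begin{enumerate}[label=(\roman*)]
\item If $t\ne0$ and $\sigma^2\le t^2/8$, then $\E|t+\sigma\zeta|^{1/2}\le\big(1-\frac{\sigma^2}{16t^2}\big)|t|^{1/2}$.
\item If $\sigma\le|t|/\sqrt8+a$, then $\E|t+\sigma\zeta|^{1/2}\le|t|^{1/2}+a^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(z)=\frac12(|1+z|^{1/2}+|1-z|^{1/2})$. For $|z|\le1$ the binomial series gives $\psi(z)\le1-z^2/8$. For $|z|\ge1$ concavity gives $\psi(z)\le|z|^{1/2}\le(3+z^2)/4$. In both cases $\psi(z)\le1-z^2/8+z^4/6$. With $s=\sigma/|t|$ we obtain
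\[
\E|1+s\zeta|^{1/2}=\E\psi(s\zeta)\le1-s^2/8+s^4/2\le1-s^2/16,
\]
which is (i). For (ii), write $\sigma=\sigma'+\sigma''$ with $0\le\sigma'\le|t|/\sqrt8$ and $0\le\sigma''\le a$. Then use (i) and the subadditivity of $|\cdot|^{1/2}$.
\end{proof}

The next lemma shows that a pass is a line search.

\begin{lemma}\label{lem:pass}
Assume~\ref{A1}. Run the pass~\eqref{eq:pass} from $X_0$, and let $m$ be the minimum of $f$ on $X_0+\R u$. Suppose that $\theta_0\le m\le\theta_{M-1}$ and $f(X_0)\le\theta_0+H$, where $H>0$. Let $\delta$ be the smallest gap of the ladder and $j$ the least index with $\theta_j\ge m$. Then, for every $R>0$,
\begin{align}
\Prob\big(f(X_{MT})>\theta_{j+1}\big)&\le2MT\,(\kappa H/\delta)^{1/4}e^{-T/(384\kappa)},\label{eq:capture}\\
\Prob\Big(\max_{n\le MT}f(X_n)>m+RH\Big)&\le2MT\,(\kappa/R)^{1/4}.\label{eq:excursion}
\end{align}
\end{lemma}

\begin{proof}
Let $t$ be the coordinate on the line, measured from the minimizer on that line. Then $\mu t^2/2\le f-m\le Lt^2/2$. Put $a=\sqrt{2H/\mu}$, so that $|t_0|\le a$. In every phase,
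\[
\sigma^2\le\frac{f-\theta_0}{4L}\le\frac{t^2}8+a^2 .
\]
By Lemma~\ref{lem:step}(ii), the process $|t_n|^{1/2}+(MT-n)a^{1/2}$ is a nonnegative supermartingale. Its initial value is at most $2MTa^{1/2}$. Since $f>m+RH$ implies $t^2>2RH/L$, the maximal inequality gives~\eqref{eq:excursion}.

Now consider phase $j$. The ladder condition gives $0\le\theta_j-m\le2(\theta_{j+1}-\theta_j)$. If $f>\theta_{j+1}$, it follows that $(f-m)/3\le f-\theta_j\le f-m$, and so
\[
\frac{t^2}{24\kappa}\le\sigma^2\le\frac{t^2}8 .
\]
If $f\le\theta_{j+1}$, the particle does not move again during the pass. Let $V_n=|t_n|^{1/2}\one\{f(X_n)>\theta_{j+1}\}$. At the start of phase $j$ we have $\E V_n\le2MTa^{1/2}$. By Lemma~\ref{lem:step}(i), each step of this phase multiplies $\E V_n$ by at most $1-1/(384\kappa)$. A nonzero $V_n$ is at least $(2\delta/L)^{1/4}$, so Markov's inequality gives~\eqref{eq:capture}.
\end{proof}

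We also recall the gain from a random line~\cite{SMG}. Let $u$ be uniform on the unit sphere, and let $\xi$ be its component in the direction of $\nabla f(x)$. Since $|\nabla f|^2\ge2\mu(f-\fm)$, the minimum $m$ on $x+\R u$ satisfies
\begin{equation}\label{eq:gain}
m-\fm\le f(x)-\fm-\frac{(u\cdot\nabla f(x))^2}{2L}\le\Big(1-\frac{\xi^2}\kappa\Big)\big(f(x)-\fm\big).
\end{equation}
Here $\E\xi^2=1/d$ and $\Prob(d\xi^2<1/100)\le1/10$. The latter bound is immediate for $d\le2$. For $d\ge3$ it holds because the density of $\xi$ is at most $\sqrt{d/(2\pi)}$.

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:complexity}}

One line search improves $f$ by a fraction of order $1/d$. A uniform ladder with that resolution would have order $d$ rungs. To avoid this cost, we keep $f(X_n)$ below a small multiple of a deterministic sequence of levels. The schedule then knows where the fine rungs are needed.

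Let $h=2^{-i_0}$, where $i_0$ is the least integer with $2^{i_0}\ge600d\kappa$, and put $q=1+h$. Given an integer $K\ge1$ and $0<\alpha\le1/2$, set
\[
J=3\lceil\log_3(6K/\alpha)\rceil,\qquad M=i_0+J+2,\qquad\Lambda=\log(2d\kappa K/\alpha).
\]
Let $T$ be the least positive integer with $2KMT(\kappa q^J/h)^{1/4}e^{-T/(384\kappa)}\le\alpha/3$. Then $M\le C\Lambda$ and $T\le C\kappa\Lambda$.

A \emph{sweep from level $\Delta$} consists of $K$ passes along independent uniform directions. With $\Theta_k=\Delta q^{-k}$, the ladder of pass $k=1,\dots,K$ is
\[
\Theta_k(1-2^{-i})\quad(0\le i\le i_0),\qquad\text{followed by}\qquad\Theta_kq^i\quad(0\le i\le J+1).
\]
Its smallest gap is $h\Theta_k$. The sweep is monotone and has $N=KMT$ steps.

\begin{lemma}\label{lem:sweep}
Assume~\ref{A1} and $f(X_0)\le\Delta$. With probability at least $1-\alpha$, a sweep from level $\Delta$ satisfies
\[
f(X_N)\le\Delta q^{J-K}\qquad\text{and}\qquad\max_{n\le N}f(X_n)\le\Delta e^{C_0\Lambda},
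\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $Y_0=X_0$, let $Y_k$ be the position after pass $k$, and let $m_k$ be the minimum on the $k$th line. Call pass $k$ \emph{good} if $m_k\le q^{-6}f(Y_{k-1})$. By~\eqref{eq:gain} and $1-6h\le q^{-6}$, this has conditional probability at least $9/10$.

Define $W_0=0$. Let $W_k=(W_{k-1}-1)^+$ if pass $k$ is good, and $W_k=W_{k-1}+1$ otherwise. Then $\E3^{W_k}\le\frac35\E3^{W_{k-1}}+\frac35$, so $\E3^{W_k}\le2$. Consequently, outside an event of probability $\alpha/3$,
\begin{equation}\label{eq:W}
3W_k+3\le J\qquad\text{for all }k\le K .
\end{equation}

Whenever $f(Y_{k-1})\le\Theta_kq^J$, apply Lemma~\ref{lem:pass} with $H=\Theta_kq^J$ and $R=\kappa(6N/\alpha)^4$. Outside an event of total probability $2\alpha/3$, every such pass keeps $f$ at most $(1+R)q^J\Delta$ and ends with
\begin{equation}\label{eq:passend}
f(Y_k)\le q^2\max(m_k,\Theta_k).
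\end{equation}

Off these exceptional events we claim that $f(Y_k)\le\Theta_kq^{2+3W_k}$. This holds for $k=0$. If it holds for $k-1$, then $f(Y_{k-1})\le\Theta_kq^{3+3W_{k-1}}\le\Theta_kq^J$ by~\eqref{eq:W}, so~\eqref{eq:passend} applies. Whether or not the pass is good, $\max(m_k,\Theta_k)\le\Theta_kq^{3W_k}$. This proves the claim. The lemma follows, since $\log\big((1+R)q^J\big)\le C_0\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Use a sweep with the least $K$ for which $q^{J-K}\le\eps/\Delta$. Since $J\le K/2+C\log(1/\alpha)$ and $\log q\ge c/(d\kappa)$, we have $K\le C\big(d\kappa\log(\Delta/\eps)+\log(1/\alpha)\big)$. Now apply Lemma~\ref{lem:sweep} and $N\le C\kappa K\Lambda^2$.
\end{proof}

For almost sure convergence, the particle must recover from failed sweeps. We achieve this by running a sweep at all scales of $f$ simultaneously. Take
\[
\alpha=1/16,\qquad K=\lceil C_1d\kappa\log(2d\kappa)\rceil,\qquad Q=q^{K/13}.
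\]
Then $\log Q\ge cC_1\log(2d\kappa)$, whereas $\Lambda\le C\log(2C_1d\kappa)$. We can therefore fix the absolute constant $C_1$ so that
\begin{equation}\label{eq:Q}
Q>\max\big(e^{C_0\Lambda},\,q^J,\,1080(N+1)\big),\qquad\frac{\log Q}{N+1}\ge\frac c{d\kappa^2\log^2(2d\kappa)}.
\end{equation}
A \emph{block} consists of $N+1$ steps, defined as follows.
\begin{itemize}
\item Draw $U$ uniformly from $[0,1)$. Divide $(0,\infty)$ into windows $[b,Q^{16}b)$, with $b=Q^{16(i+U)}$ and $i\in\Z$.
\item For $n<N$ and $y\in[b,Q^{16}b)$, let $\sigma_n(y)$ be the amplitude of the sweep from level $Q^{15}b$. All windows use the same directions, and $\sigma_n(0)=0$.
\item In the last step take $P_N=I$ and $\sigma_N(y)=\sqrt{y/(4Ld)}$.
\end{itemize}
The schedule of Theorem~\ref{thm:main} is a sequence of independent blocks.

Put $G_n=\big(1+|P_n\zeta_n|/\sqrt{\rank P_n}\big)^2$. These variables are independent, and $\E G_n^2\le(1+3^{1/4})^4<30$. Every step satisfies $\sigma_n(y)^2\rank P_n\le y/(4L)$. Under~\ref{A1} we have $|\nabla f|^2\le2Lf$, so $\sqrt f$ is $\sqrt{L/2}$-Lipschitz. Hence
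\begin{equation}\label{eq:growth}
f(X_{n+1})\le G_nf(X_n).
\end{equation}
Under~\ref{A2}, the same argument with a global bound on the Hessian gives~\eqref{eq:growth} with $C_fG_n$ in place of $G_n$.

\begin{lemma}\label{lem:block}
There is an absolute constant $c_1\in(0,1)$ such that, under~\ref{A1} and with $p=c_1/\log Q$, one block satisfies
\[
\E f(X_{N+1})^p\le e^{-c_1/2}f(X_0)^p .
\]
\end{lemma}

\begin{proof}
We may assume $f(X_0)>0$. Write $f(X_0)=Q^vb$, where $b$ is the bottom of its window. Then $v$ is uniform on $[0,16)$. Call step $n$ \emph{large} if $G_n>Q$, and put
\[
Z=\log_Q\frac{f(X_{N+1})}{f(X_0)},\qquad S=18\sum_{n=0}^N\one\{G_n>Q\}\log_QG_n .
\]

In a window with bottom $b'$, the lowest cut-off used by the sweep is $\Theta_K/2=Q^2b'/2$. Thus $\sigma_n=0$ on $[b',Qb']$ for all $n<N$. These intervals are barriers: by~\eqref{eq:growth}, a value below $b'$ cannot rise above $Qb'$ during the first $N$ steps without a large step.

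Until the first large step, the value therefore stays at most $Q^{17}b$. A large step, together with the other steps before the next large one, multiplies the value by at most $Q^{17}G_n\le G_n^{18}$. Including the last step of the block, we get
\begin{equation}\label{eq:Zcrude}
Z\le18-v+S .
\end{equation}

Let $\widetilde X$ be the single sweep from level $Q^{15}b$, run with the same directions and noise. Let $A$ be the event that $v\le15$ and that $\widetilde X$ satisfies the conclusion of Lemma~\ref{lem:sweep}. Then $\Prob(A^c)\le1/8$. On $A$, the value $f(\widetilde X_n)$ stays below $Q^{16}b$ and ends at most $Q^3b$, by~\eqref{eq:Q}.

On $A$, the processes $X$ and $\widetilde X$ thus agree until the value first falls below $b$. If that happens and $S=0$, the barrier keeps the value at most $Qb$ up to time $N$. Hence $Z\le4-v$ on $A\cap\{S=0\}$. Since $S>0$ implies $S>18$, this and~\eqref{eq:Zcrude} give
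\[
Z\le Z':=4-v+14\cdot\one_{A^c}+2S .
\]

Since $Q>e$ and $\E[G_n;G_n>Q]\le30/Q$, independence gives
\[
\E e^{S/18}\le(1+30/Q)^{N+1}\le e^{1/36}.
\]
By Jensen's inequality $\E S\le1/2$, and so $\E Z'\le4-8+\frac{14}8+1<-1$. Also $|Z'|\le18+2S$, so $\E e^{|Z'|/36}\le2$. Taylor's formula now gives $\E e^{sZ'}\le1-s+Cs^2$ for $0\le s\le1/72$. For a small absolute $s=c_1$, this is at most $e^{-c_1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y_k=X_{k(N+1)}$, and let $F_k$ be the largest value of $f$ during the block that starts at $Y_k$. By~\eqref{eq:growth} and $p\le1$, the conditional expectation of $F_k^p$ at the start of that block is at most $C_ff(Y_k)^p$. Under either assumption, $f(x)\ge c_f|x-x_*|^2$.

Assume~\ref{A1}. Lemma~\ref{lem:block} gives $\E F_k^p\le C_fe^{-c_1k/2}$, and the tail bound follows from Markov's inequality. Since $Q^p=e^{c_1}$, the probabilities $\Prob(F_k>Q^{-k/4})$ are summable. The Borel--Cantelli lemma and~\eqref{eq:Q} give~\eqref{eq:rate}.

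Now assume~\ref{A2}. Run one block from $x\in B$ for both $f$ and the function $g$ of Remark~\ref{rem:ext}, with the same randomness. Put $\Gamma=\prod_{n\le N}G_n$. By~\eqref{eq:growth} for $g$, both runs stay in $B$ and coincide whenever $\Gamma f(x)<c_f$. Thus, for $x\ne x_*$,
\[
\E_x\big(f(Y_1)/f(x)\big)^p\le e^{-c_1/2}+C_f\,\E\big[\Gamma^p;\ \Gamma\ge c_f/f(x)\big].
\]
The last term tends to zero with $f(x)$. So there is $\delta_0>0$ such that
\begin{equation}\label{eq:local}
\E_xf(Y_1)^p\le e^{-c_1/3}f(x)^p\qquad\text{whenever }f(x)\le\delta_0 .
\end{equation}

Consider the probability that the isotropic last step lands in $\{f<\delta_0/2\}$. It is a positive and lower semicontinuous function of the starting point of that step. By compactness it is bounded below. Together with~\eqref{eq:local}, this shows that $V=\min(f,\delta_0)^p$ satisfies $\E_xV(Y_1)\le(1-c_f)V(x)$ on the whole torus. As $f^p\le C_fV$, we obtain the tail bound, and $f(Y_k)\to0$ almost surely.

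It remains to identify the rate. Fix $k_0$ and let $A_k=\{f(Y_j)\le\delta_0\text{ for }k_0\le j\le k\}$. By~\eqref{eq:local},
\[
\E[F_k^p;A_k]\le C_fe^{-c_1(k-k_0)/3}.
\]
Hence $\sum_k\Prob(A_k\cap\{F_k>Q^{-k/4}\})<\infty$, and~\eqref{eq:rate} holds almost surely on $\bigcap_kA_k$. The union of these events over $k_0$ has probability one.
\end{proof}

\section{Generalization to an Unknown Optimal Value}\label{sec:unknown}

In~\cite{ERY}, an unknown $\fm$ is replaced by the smallest value seen so far, which reintroduces memory and comparisons. We show that neither is needed. In this section $\fm$ is not normalized, and we call $f-\fm$ the \emph{error}.

\begin{theorem}\label{thm:unknown}
Assume~\ref{A1} and $f(X_0)-\fm\le\Delta$. Let $0<\eps\le\Delta/3$ and $0<\alpha\le1/2$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\fm\in[a,a+\Delta]$. A monotone schedule depending only on $d,\mu,L,\Delta,\eps,\alpha$ and $a$ ends with error at most $\eps$, with probability at least $1-\alpha$, after at most $(d\kappa/\alpha)^C\frac\Delta\eps\log\frac\Delta\eps$ steps.
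\item A schedule depending only on $d,\mu,L,\Delta,\eps,\alpha$ does the same after at most
\[
\Pi=\Big(\frac{d\kappa}\alpha\log\frac\Delta\eps\Big)^{C_2}
\]
steps, where $C_2$ is absolute. On the event of success, all iterates have error at most $\Pi\Delta$.
\end{enumerate}
\end{theorem}

In particular, global optimization at a faster than algebraic rate does not require $\fm$.

\begin{corollary}\label{cor:global}
Assume~\ref{A2}, and that $f$ takes values in a given bounded interval. For each $N$ there is a schedule, depending only on $N,d,\mu,L$ and this interval, such that
\[
\Prob\big(f(X_N)-\fm>\exp(-N^c)\big)\to0\qquad\text{as }N\to\infty .
\]
The exponent $c>0$ does not depend on the dimension.
\end{corollary}

\subsection{Monotone amplitudes}

Put $\Delta_k=\Delta\big(1-\frac1{2d\kappa}\big)^k$. Let $K$ be the least integer with $\Delta_K\le\alpha\eps/4$, so that $K\le Cd\kappa\log(\Delta/(\alpha\eps))$. For $1\le k\le K$ set
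\[
\delta_k=\frac{\Delta_{k-1}}{8d\kappa},\qquad H_k=\frac{4K}\alpha\Delta_{k-1}.
\]
Both schedules have $K$ rounds. Round $k$ moves the particle from $Y_{k-1}$ to $Y_k$ along a line with an independent uniform direction. Let $m_k$ be the minimum of $f$ on that line.

\begin{lemma}\label{lem:rounds}
Let $\mathcal D\subset\R^d$, and let $Y_0\in\mathcal D$ have error at most $\Delta$. Suppose that, in any direction and from any point of $\mathcal D$ with error at most $H_k$, round $k$ ends with
\[
Y_k\in\mathcal D\qquad\text{and}\qquad f(Y_k)\le m_k+4\delta_k,
\]
except with probability at most $\alpha/(2K)$. Then, with probability at least $1-\alpha$, every round starts and ends in this way and $Y_K$ has error at most $\eps$.
\end{lemma}

\begin{proof}
Let $A_k$ be the event that the first $k$ rounds start and end as described. Put $e_k=\E[f(Y_k)-\fm;A_k]$. By~\eqref{eq:gain}, $e_k\le(1-\frac1{d\kappa})e_{k-1}+4\delta_k$, so $e_k\le\Delta_k$ by induction. Markov's inequality gives $\Prob(A_{k-1}\setminus A_k)\le\frac\alpha{4K}+\frac\alpha{2K}$. It also gives $\Prob(A_K\cap\{f(Y_K)-\fm>\eps\})\le\alpha/4$.
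\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}(i)]
Let round $k$ be one pass with $\theta_j=a+j\delta_k$ and $M=M_k=\lceil(\Delta+H_k)/\delta_k\rceil+1$. Take $T=\lceil C\kappa\log(d\kappa\Delta/(\alpha\eps))\rceil$. By~\eqref{eq:capture} with $H=\Delta+H_k$, the hypothesis of Lemma~\ref{lem:rounds} holds with $\mathcal D=\R^d$. Summing a geometric series gives
\[
\sum_kM_k\le C\Big(\frac{d^2\kappa^2\Delta}{\alpha\eps}+\frac{d\kappa K^2}\alpha\Big),
\]
and the number of steps is $T\sum_kM_k$.
\end{proof}

\subsection{General amplitudes}

The preceding schedule is slow because it scans all of $[a,a+\Delta]$. A short ladder, repeated periodically in $y$, treats many possible values of $\fm$ at once. We must then try all its shifts, and protect the particle while a wrong shift is in use. For this purpose we let it rest on a fine, sparse \emph{comb} of values,
\begin{equation}\label{eq:comb}
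\cC=\bigcup_{i\in\Z}\big[iw,(i+\nu)w\big).
\end{equation}
A moving particle is unlikely to hit the comb during a search, but it will hit it during a much longer period of tiny steps.

\begin{proof}[Proof of Theorem~\ref{thm:unknown}(ii)]
\emph{Parameters.} Put $\eta=\alpha/(30K)$ and $M=\lceil4H_k/\delta_k\rceil+1$, which does not depend on $k$. Choose $T\le C\kappa\log(\kappa M/\eta)$ so that the bound in~\eqref{eq:capture}, with $4H_k$ and $\delta_k$ in place of $H$ and $\delta$, is at most $\eta$. Then define, in order,
\begin{gather*}
R=\kappa(2MT/\eta)^4,\qquad D=\lceil4R\rceil+5,\qquad\nu=\frac\eta{4MT},\qquad T'=\Big\lceil\frac2\nu\log\frac1\eta\Big\rceil,\\
\tau=\frac\eta{T'+1}\sqrt{\frac{\delta_K}{2L}},\qquad w=\frac{\mu\tau^2\nu^2}{64}.
\end{gather*}

\emph{Schedule.} In round $k$ write $H=H_k$ and $\delta=\delta_k$, and note that $\delta\le H/32$. Give the cell $[iH,(i+1)H)$ the color $i\bmod D$. The round consists of turns $s=0,\dots,D-1$, all along the same direction. Turn $s$ has three parts.
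\begin{enumerate}
\item \emph{Release}, one step. Take $\sigma(y)=\tau$ if $y\in\cC$ has color $s$, and $\sigma(y)=0$ otherwise.
\item \emph{Search}, $MT$ steps. Take $\sigma=0$ on $\cC$. For $y\notin\cC$, find the unique $i\equiv s\pmod D$ with $y\in[(i-2)H,(i-2+D)H)$. Use~\eqref{eq:pass} with the ladder $\theta_j=(i-2)H+j\delta$.
\item \emph{Parking}, $T'$ steps. Take $\sigma=0$ on $\cC$ and $\sigma=\tau$ elsewhere.
\end{enumerate}
Every nonzero amplitude is at least $\tau$. By Lemma~\ref{lem:comb}, each step with nonzero amplitude therefore lands on the comb with conditional probability between $\nu/2$ and $2\nu$.

\emph{One turn.} Suppose that the round starts on the comb with error at most $H$, so that $m_k-\fm\le H$. Suppose also that turn $s$ starts on the comb with error at most $2H$. If the color of the current value is not $s$, the particle does not move. Otherwise the value lies in a cell $[iH,(i+1)H)$ with $i\equiv s$, and we call the turn \emph{active}. In that case $\theta_0=(i-2)H\le\fm$. Each of the following events has probability at most $\eta$:
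\begin{enumerate}[label=(\alph*)]
\item a release or search step with nonzero amplitude lands on the comb;
\item the parking ends off the comb;
\item the release and parking steps have total length greater than $\sqrt{\delta_K/(2L)}$.
\end{enumerate}
Indeed, (a) has probability at most $2\nu(MT+1)$, (b) has probability at most $(1-\nu/2)^{T'}$, and (c) is controlled by Markov's inequality.

The function $\sqrt{f-m_k}$ is $\sqrt{L/2}$-Lipschitz on the line. A displacement of length at most $\sqrt{\delta_K/(2L)}$ thus raises it by at most $\sqrt\delta/2$. A release step of this length raises $f$ by at most $\sqrt{2H\delta}+\delta/4\le H$, so the search starts with $f\le\theta_0+4H$.

Apply Lemma~\ref{lem:pass} to the ordinary pass from this point, driven by the same noise. Except with probability $2\eta$, its values stay in $[\theta_0,\theta_0+DH)$ and it ends with $f\le m_k+2\delta$. Off the event (a), the search then coincides with this pass. Off (b) and (c), the parking ends on the comb with
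\[
f-m_k\le\big(\sqrt{2\delta}+\sqrt\delta/2\big)^2\le4\delta .
\]
The error is again at most $2H$. Thus an active turn fails with probability at most $5\eta$.

\emph{All rounds.} Values with error at most $2H$ meet at most three cells, and each color has exactly one turn. So at least one turn is active, and at most three are active up to the first failure. A round therefore fails with probability at most $15\eta=\alpha/(2K)$. Lemma~\ref{lem:rounds} applies with $\mathcal D=f^{-1}(\cC)$.

To start on the comb, we prepend one parking period along a fixed direction. Except with probability $2\eta$, it ends on the comb and raises the square root of the error by at most $\sqrt{\delta_K}/2$. This is absorbed by carrying out the whole construction with $2\Delta$ and $\alpha/2$ in place of $\Delta$ and $\alpha$.

The number of steps is $T'+KD(1+MT+T')$. On the event of success, all errors are at most $DH_1$. Each of $K,M,T,D,T'$ and $H_1/\Delta$ is bounded by a fixed power of $(d\kappa/\alpha)\log(\Delta/\eps)$, which completes the proof.
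\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Let $N$ be large, let $c=1/(2C_2)$, and put
\[
\eps_0=(\log N)^{-2C_2-1},\qquad\eps_1=N^{-2},\qquad\eps_2=\exp(-N^c).
\]
First let a threshold $\theta$ rise, in increments of $\eps_0/2$, from the bottom of the given interval to at least $\eps_0$ above its top. For each threshold take $\lceil\eps_0^{-d}\rceil$ steps with $P_n=I$ and $\sigma_n(y)=\one\{y>\theta\}$. One of the thresholds lies in $[\fm+\eps_0/2,\fm+\eps_0]$. A step of amplitude one enters its sublevel set with probability at least $c_f\eps_0^{d/2}$. A trapped particle does not move again during this stage. Hence the stage ends with error at most $\eps_0$ with probability tending to one. Its length is bounded by a power of $\log N$.

Next apply Theorem~\ref{thm:unknown}(ii) twice, with $\alpha=1/\log N$ and with $(\Delta,\eps)$ equal to $(\eps_0,\eps_1)$ and then $(\eps_1,\eps_2)$. In both cases $\Pi=o(N)$ and $\Pi\Delta\to0$. For large $N$, a successful run for the function $g$ of Remark~\ref{rem:ext} therefore stays in $B$, and it is also a run for $f$. Fill the remaining steps with $\sigma_n=0$.
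\end{proof}

\section{Revisiting the Algorithm of~\texorpdfstring{\cite{ERY}}{Engquist, Ren and Yang}: Lower Bounds}\label{sec:lower}

The algorithm of~\cite{ERY} is isotropic and monotone. We now determine what these two restrictions cost, and how fast any scheme~\eqref{eq:scheme} can be.

The cost of isotropy follows from classical potential theory. Let $d\ge3$, $P_n=I$ and $X_0\ne x_*$. On $\R^d$ the function $|x-x_*|^{2-d}$ is superharmonic, so for any amplitudes
\[
\Prob\Big(\inf_n|X_n-x_*|<r\Big)\le\big(r/|X_0-x_*|\big)^{d-2}.
\]
Thus convergence has probability zero. On the torus, let $G\ge0$ be a Green function with pole $x_*$. Its distributional Laplacian is bounded above, so $\E G(x+\sigma\zeta)\le G(x)+C_f\sigma^2$. For $\sigma\ge1$ this expectation is also at most $C_f$. Hence $\E G(X_n)\le C_f(1+n)$, and
\[
\Prob(|X_n-x_*|\le r)\le C_f(1+n)r^{d-2}.
\]
No choice of variance in~\eqref{eq:ERY} can therefore remove the deterioration with dimension.

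The next theorem, applied to $f=|x-x_*|^2/2$, shows that Theorem~\ref{thm:complexity} is optimal in $d$ and $\eps$ up to logarithms. The bound holds even for amplitudes that have memory and know $x_*$.

\begin{theorem}\label{thm:lowdim}
On $\R^d$, let $X_0=0$ and $X_{n+1}=X_n+\sigma_nP_n\zeta_n$. Assume that the projections are drawn in advance from a law that does not depend on $x_*$. Let $\sigma_n$ be any measurable function of $x_*$, the projections and the past. If $r\le1/64$ and $\Prob(|X_N-x_*|\le r)\ge1/2$ for every $x_*$ in the unit ball, then
\[
N\ge\frac{c\,d\log(1/r)}{\log\big(d\log(1/r)\big)} .
\]
\end{theorem}

\begin{proof}
Clearly $N\ge1$. We first discard extreme amplitudes. Put $\sigma_-=r/(4\sqrt{Nd})$. The sum of the steps with $\sigma_n<\sigma_-$ has second moment at most $r^2/16$. Its norm exceeds $r$ with probability at most $1/16$.

If $e$ is a unit vector in the range of $P$ with $Px=|Px|e$, then
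\[
|x+\sigma P\zeta|\ge\max\big(|x-Px|,\ \big||Px|+\sigma e\cdot\zeta\big|\big).
\]
A one-dimensional integration gives $\E|x+\sigma P\zeta|^{-1/2}\le C_3\max(|x|,\sigma)^{-1/2}$, with an absolute $C_3\ge1$. Iterating from step $n$ gives
\[
\E\big[|X_N-x_*|^{-1/2};\ \sigma_n>\sigma_+\big]\le C_3^N\sigma_+^{-1/2}.
\]
Take $\sigma_+=(16NC_3^N)^2$. The probability that $|X_N-x_*|\le r$ and some $\sigma_n>\sigma_+$ is then at most $1/16$.

Let $Z_n$ be the $n$th step if $\sigma_n\in[\sigma_-,\sigma_+]$, and zero otherwise. We have shown that $\Prob(|\sum_nZ_n-x_*|\le2r)\ge3/8$.

If $\sigma\le\sigma'\le e^{1/d}\sigma$, the law of $\sigma P_n\zeta$ is at most $e$ times the law of $\sigma'P_n\zeta$. Let $\pi_n$ be the uniform mixture of the point mass at zero and the laws of $\sigma_-e^{i/d}P_n\zeta$, for $0\le i\le\lceil d\log(\sigma_+/\sigma_-)\rceil$. The conditional law of $Z_n$ is at most $A\pi_n$, where $A=e\,(d\log(\sigma_+/\sigma_-)+3)$.

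Given the projections, the law of $(Z_n)_{n<N}$ is therefore at most $A^N\bigotimes_n\pi_n$. This product measure does not depend on $x_*$. Averaging over $x_*$ in the unit ball gives $3/8\le A^N(2r)^d$, and hence $N\log A\ge\frac d2\log(1/r)$. If $N\le d\log(1/r)$, then $\log A\le C\log(d\log(1/r))$ and the claim follows. Otherwise the claim is immediate.
\end{proof}

Finally, Theorem~\ref{thm:unknown}(i) has the optimal exponent. Monotone schedules are thus exponentially slower when $\fm$ is unknown.

\begin{theorem}\label{thm:lowmono}
On $\R^d$, let $f_\lambda(x)=\lambda+|x|^2/2$ and $|X_0|=1$. For every monotone schedule and every $N\ge1$, there is $\lambda\in[0,1]$ such that the iteration for $f_\lambda$ satisfies
\[
\Prob\Big(f_\lambda(X_N)-\lambda\ge\frac c{N\log(2N)}\Big)\ge c .
\]
\end{theorem}

\begin{proof}
The idea is that a monotone amplitude can double only $O(\log N)$ times within the relevant range. For most $\lambda$ it is therefore nearly constant around the minimizer, at every step.

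Fix a realization of the schedule. Let $s_n(y)=\sigma_n(y)\sqrt{\rank P_n}$ be the root mean square length of step $n$, and put
\[
\gamma=\frac1{20\sqrt N},\qquad\rho^2=\frac1{4N\log_2(4/\gamma)},\qquad a_n=s_n(\lambda),\qquad b_n=s_n(\lambda+2\rho^2).
\]
On the ball $\{|x|\le2\rho\}$ we have $a_n\le s_n(f_\lambda(x))\le b_n$.

Call $\lambda$ \emph{exceptional} if, for some $n<N$, we have $a_n<\rho$ and $b_n>\max(2a_n,\gamma\rho)$. Let $\ell_n$ be the base-two logarithm of $s_n$, after $s_n$ has been clipped to $[\gamma\rho/2,2\rho]$. For an exceptional $\lambda$, the corresponding $n$ satisfies $\ell_n(\lambda+2\rho^2)-\ell_n(\lambda)\ge1$. By monotonicity this difference is nonnegative, and its integral over $\lambda$ is at most $2\rho^2\log_2(4/\gamma)$. The exceptional set thus has measure at most $1/2$.

It suffices to prove that $\Prob(|X_N|\ge\rho/40)\ge c$ for every nonexceptional $\lambda$. The theorem then follows by averaging over $\lambda$ and over the schedule. Let $n_0\in[0,N]$ be the least integer with $\sum_{k=n_0}^{N-1}b_k^2\le\rho^2/100$. We distinguish three situations, each conditionally on $X_n$.

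\emph{Case 1: $n\ge n_0$ and $\rho/2\le|X_n|\le\rho$.} Stop the process when it has moved a distance $\rho/4$ from $X_n$. By Chebyshev's inequality for the stopped martingale, this happens by time $N$ with probability at most $16/100$. So $|X_N|\ge\rho/4$ with probability at least $4/5$.

\emph{Case 2: $n\ge n_0-1$ and $|X_n|>\rho$.} Consider a step with projection $P$ from a point $x$ outside $B_\rho=\{|z|\le\rho\}$. Decompose $(x+\operatorname{range}P)\cap B_\rho$ into chords parallel to $Px$. Along each chord the Gaussian density increases in the direction of $Px$. The last quarter of the chord therefore carries at least a quarter of its mass, and on that quarter $|z|\ge\rho/2$.

Hence a first entry into $B_\rho$ leads to Case 1 with conditional probability at least $1/4$. If there is no entry, then $|X_N|>\rho$. So $|X_N|\ge\rho/4$ with probability at least $1/5$. This settles the case $n_0=0$, since $|X_0|>\rho$.

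\emph{Case 3: $n=n_0-1$ and $|X_n|\le\rho$.} Suppose first that $a_n\ge\rho$. A Gaussian gives the most mass to $B_\rho$ when it is centered at the origin. Therefore
\[
\Prob(|X_{n+1}|>\rho)\ge\inf_{j\ge1}\Prob(\chi_j^2>j)>0,
\]
and Case 2 applies at time $n+1$.

Suppose instead that $a_n<\rho$. Then $a_k<\rho$ for all $k\ge n$. Since $\lambda$ is not exceptional, $b_k\le\max(2a_k,\gamma\rho)$ for these $k$. By the definition of $n_0$,
\[
\sum_{k=n}^{N-1}a_k^2\ge\frac14\Big(\frac{\rho^2}{100}-\frac{\rho^2}{400}\Big)\ge\frac{\rho^2}{600},\qquad\sum_{k=n}^{N-1}b_k^2\le5\rho^2 .
\]
Let $X'$ follow $X$ from time $n$ until it leaves $B_\rho$, and afterwards take Gaussian steps of root mean square length $a_k$. All its steps have conditional root mean square length in $[a_k,b_k]$. Orthogonality gives $\E|X_N'|^2\ge\rho^2/600$, and Burkholder's inequality gives $\E|X_N'|^4\le C\rho^4$. By the Paley--Zygmund inequality, $\Prob(|X_N'|\ge\rho/40)\ge c$.

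If $X$ leaves $B_\rho$ by time $N$ with probability at least $c/2$, apply Case 2 at the exit time. Otherwise, with probability at least $c/2$, we have $X_N=X_N'$ and $|X_N|\ge\rho/40$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

Centered noise that responds only to the current objective value can find a global minimizer at an exponential rate, with an exponent of order $1/d$ up to logarithms. The slow convergence of~\eqref{eq:ERY} in high dimension is therefore caused by isotropy, and it can be cured without gradients or comparisons. Knowledge of $\fm$ is essential for fast monotone schedules, but not for general ones.

The results have limits. Under~\ref{A2}, the initial search for the basin of $x_*$ may take a time exponential in $d$, as it may for any method on this class. The schedules use bounds on the curvature and exact function values. The polynomial in Theorem~\ref{thm:unknown}(ii) has high degree, and we have not tested the schedules numerically. We do not know whether $\kappa^2$ can be lowered to the factor $\kappa$ of random line search~\cite{SMG}, or whether a bound nearly linear in $d$ is possible when $\fm$ is unknown.

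\appendix
\section{Equidistribution on the comb}

The following estimate uses the integration by parts familiar from van der Corput's lemma.

\begin{lemma}\label{lem:comb}
Let $\phi\in C^2(\R)$ satisfy $\phi''\ge\mu$, and let $\cC$ be given by~\eqref{eq:comb}. For $t\in\R$, $\sigma>0$ and a standard normal variable $\zeta$,
\[
\big|\Prob\big(\phi(t+\sigma\zeta)\in\cC\big)-\nu\big|\le\frac4\sigma\sqrt{\frac w\mu}.
\]
\end{lemma}

\begin{proof}
Place the minimizer of $\phi$ at $0$ and put $r=\sqrt{w/\mu}$. Let $g$ be the density of $t+\sigma\zeta$, with maximum $g_*=(\sqrt{2\pi}\,\sigma)^{-1}$. We must bound $\int(\one_{\cC}\circ\phi-\nu)g$. The interval $[-r,r]$ contributes at most $2rg_*$.

The primitive $\Psi(y)=\int_0^y(\one_{\cC}-\nu)$ satisfies $|\Psi|\le w$. On $[r,\infty)$ the derivative $\phi'$ is increasing and at least $\mu r$. The contribution of this half-line is therefore
\[
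\Big|\int_r^\infty(\Psi\circ\phi)'\frac g{\phi'}\Big|\le w\Big(\frac{g(r)}{\phi'(r)}+\int_r^\infty\frac{|g'|}{\phi'}+\int_r^\infty\frac{g\,\phi''}{(\phi')^2}\Big)\le\frac{4wg_*}{\mu r}=4rg_* .
\]
The same bound holds on $(-\infty,-r]$, and $10rg_*\le4r/\sigma$.
\end{proof}

\end{document}
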